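# The Connectivity Threshold for Dynamics Concentration in Balanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Mallada showed that a large network of random linear nodes responds like a single deterministic system, provided that its Laplacian is normal and its algebraic connectivity $|\lambda_2|$ grows like any positive power of the size $n$. We determine how far this result extends without normality. The nodes are i.i.d., and their inverse transfer functions have a nonzero mean and a finite fourth moment. For balanced directed graphs with weights in $[0,1]$, the condition $|\lambda_2|\ge \ell(n)$ guarantees concentration if and only if $\ell(n)/\sqrt n\to\infty$. At the threshold, concentration fails on unweighted graphs whose nonzero Laplacian eigenvalues all equal $\sqrt n$. For balanced graphs with weights in $[-1,1]$, the threshold has order $n/\sqrt{\log n}$. For balanced graphs with unrestricted nonnegative weights, a prescribed real spectrum guarantees concentration exactly when the reciprocals of its nonzero eigenvalues sum to $o(1)$.

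## I. Introduction

Algebraic connectivity is the usual measure of how tightly a network is coupled. It sets the asymptotic speed of consensus, and it also explains why very different agents can react almost identically to a disturbance. Min and Mallada [1] made the second statement precise for networks of random transfer functions. If $|\lambda_2|=\Omega(n^p)$ for some $p\in(0,1]$, then at a fixed frequency, under a sub-Gaussian hypothesis, the transfer matrix converges in probability to a deterministic rank-one matrix. They called this *dynamics concentration*.

Min, Pates and Mallada [2], [3] later showed that $\lambda_2\to\infty$ is enough when the inverse node dynamics are uniformly bounded. All these arguments diagonalize the Laplacian unitarily: it is normal in [1] and symmetric in [2], [3]. This excludes most networks with one-way sensing or communication.

For non-normal matrices, the relevant quantity is the singular-value gap, studied for Markov chains in [4], [5]. Known comparisons with eigenvalues lose a factor of the dimension. This is the case for Seneta's bound on the group inverse [6], the resolvent bound of Davies and Simon [7], and the expansion bound of Mehta and Schulman [8], who also showed that a polynomial loss is unavoidable. When the weights are bounded, $|\lambda_2|=O(n)$. A bound that loses a factor $n$ then certifies concentration for no exponent $p$.

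In this paper, we find the connectivity that is actually required. We keep one consequence of normality, namely that in-degrees equal out-degrees, so that the limit is the same as in [1]. For these *balanced* graphs and i.i.d. nodes as in Section II-B, the worst-case thresholds are as follows.

| Edge weights | Order of the threshold for $\lvert\lambda_2\rvert$ |
|---|---|
| $[0,1]$ | $\sqrt n$ |
| $[0,w]$, $w\ge1$ | $\min\{n,\sqrt{nw}\}$ |
| $[-1,1]$ | $n/\sqrt{\log n}$ |

These results have three consequences. First, for weights in $[0,1]$, the theorem of [1] extends to balanced digraphs exactly when $p>1/2$. The positive half rests on a new inequality: the singular-value gap of such a graph is at least a constant times $|\lambda_2|^2/n$. Second, the obstruction lies in the graph, since our examples defeat every admissible node distribution. Third, even the whole spectrum may not help. Every connected unweighted undirected graph shares its Laplacian spectrum with a balanced weighted digraph whose singular-value gap is bounded by an absolute constant.

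Section II gives two matrix estimates and the problem statement. Section III establishes the thresholds and extends the range $p>1/2$ to unbalanced graphs without dominant nodes. Section IV presents explicit examples, and Section V concludes. The longer proofs are in the appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The all-ones vector is $\mathbf 1$. The letter $C$ denotes absolute constants that may change between occurrences. We write $X_n=O_{\mathbb P}(a_n)$ if $X_n/a_n$ is bounded in probability.

## II. Preliminaries

### A. Directed Laplacians and triangular matrices

**Definition (Laplacian).** Let $a_{ik}\in\mathbb R$ be the weight of the edge from $i$ to $k$. The Laplacian is given by $(Lx)_i=\sum_k a_{ik}(x_i-x_k)$, so loops play no role. It is *balanced* if $\mathbf 1^TL=0$.

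As in [1], zero is assumed to be a simple eigenvalue, and the eigenvalues are ordered so that $0=\lambda_1<|\lambda_2|\le\dots\le|\lambda_n|$. Let $\pi^TL=0$ with $\pi^T\mathbf 1=1$, and put $\Pi=\mathbf 1\pi^T$. The group inverse $L^\#$ is determined by $LL^\#=L^\#L=I-\Pi$ and $L^\#\Pi=\Pi L^\#=0$.

If $L$ is balanced, then $\Pi=\frac1n\mathbf 1\mathbf 1^T$, and the *singular-value gap* is
$$\gamma(L)=\min\{\|Lx\|:\ x\perp\mathbf 1,\ \|x\|=1\}=1/\|L^\#\|.$$
A normal Laplacian is balanced and has $\gamma(L)=|\lambda_2|$.

If the weights are nonnegative, then $e^{-tL}$ is row stochastic for $t\ge0$, $\pi\ge0$, and $\operatorname{Re}\lambda_k\ge0$. If $L$ is also balanced, then $e^{-tL}$ is doubly stochastic and $L+L^T\succeq0$.

We replace diagonalization by the Schur form. Suppose that $X$ is real, $V$ has orthonormal columns, and $V^*XV$ is upper triangular with strictly upper part $\Delta$. The off-diagonal part of $V^*(X-X^T)V$ is $\Delta-\Delta^*$, so
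$$\|\Delta\|_F^2\le\sum_{i<k}(X_{ik}-X_{ki})^2. \tag{1}$$
The quantity $\|\Delta\|_F$ is Henrici's departure from normality [9]. It controls inverses through the following form of Carleman's inequality [10].

**Lemma 2.1.** *If $U$ is upper triangular with unit diagonal, then for every $q$ up to its order,*
$$\prod_{i\le q}\sigma_i(U^{-1})\le\exp\Big(\tfrac12\big(q+\|U-I\|_F^2\big)\Big).$$

For contractions, the exponential dependence improves to a linear one.

**Lemma 2.2.** *Let $M$ be upper triangular with $\|M\|\le1$. Suppose its diagonal entries have modulus at most $1/4$ and its strictly upper part has Frobenius norm at most $\nu$. Then, for every $q$ up to its order,*
$$\sigma_q\big((I-M)^{-1}\big)\le C(1+\nu^2/q).$$

Both lemmas are proved in the appendix. The second interpolates between a polynomial and an exponential resolvent bound, an idea familiar from Tang and Zworski [11].

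### B. Problem statement

Nodes $g_1(s),\dots,g_n(s)$ are placed in negative feedback with $f(s)L$, where $L$ is deterministic and $f$ is scalar. The transfer matrix is
$$T(s)=\big(Z(s)+f(s)L\big)^{-1},\qquad Z(s)=\operatorname{diag}\{g_i^{-1}(s)\}.$$
Fix a nonempty compact set $S\subset\mathbb C$. The following is assumed throughout.

**Assumption.** The function $f$ is continuous and nonzero on $S$. The $g_i^{-1}$ are i.i.d. random continuous functions on $S$. Neither $f$ nor the node distribution depends on $n$. The variables $W_i=\sup_S|g_i^{-1}|$ satisfy $\mathbb EW_i^4<\infty$, and $\mu(s)=\mathbb Eg_i^{-1}(s)$ has no zero in $S$.

When $S$ is one point, this covers the sub-Gaussian nodes of [1]. Put $\bar g=1/\mu$ and
$$\mathcal E_n=\sup_{s\in S}\Big\|T(s)-\frac1n\bar g(s)\mathbf 1\mathbf 1^T\Big\|,$$
with the value $\infty$ if $T$ is undefined somewhere on $S$. A sequence of networks *concentrates* if $\mathcal E_n\to0$ in probability. We ask which spectral conditions force this.

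The sampling error is $\delta_n=\sup_S|\frac1n\sum_ig_i^{-1}-\mu|$. Averages of i.i.d. integrable elements of a separable Banach space converge in norm almost surely [12], so $\delta_n\to0$. When $S$ is one point, $\delta_n=O_{\mathbb P}(n^{-1/2})$.

## III. Dynamics concentration of directed networks

### A. Sufficient connectivity

We begin with a deterministic estimate at a fixed $s\in S$.

**Lemma 3.1.** *Let $\|\cdot\|_*$ be an induced norm with $\|\Pi\|_*=1$, and suppose $\hat\mu=\pi^TZ\mathbf 1\ne0$. Define*
$$\epsilon=\Big(1+\frac{\|\Pi Z\|_*}{|\hat\mu|}\Big)\frac{\max\{\|L^\#\|_*,\|L^\#Z\|_*\}}{|f|}.$$
*If $\epsilon\le1/2$, then $T$ exists and $\|T-\hat\mu^{-1}\Pi\|_*\le2\epsilon(1+|\hat\mu|^{-1})$.*

It remains to bound $L^\#$ by its eigenvalues. For weights in $[0,w]$ and $2\le r\le n$, let
$$\kappa_r=\sum_{k=2}^r\frac1{|\lambda_k|},\qquad \tau_r=\begin{cases}\kappa_r+nw/|\lambda_r|^2,&r<n,\\ \kappa_n,&r=n.\end{cases}$$

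**Lemma 3.2.** *Let $L$ be balanced with weights in $[0,w]$, and let $2\le r\le n$. Then $L^\#=X+Y$, where*
$$\|X\|\le C/|\lambda_r|,\qquad\|Y\|_F\le C\tau_r,$$
*and $X=0$ if $r=n$. In particular, $\gamma(L)\ge1/(C\tau_r)$.*

The appendix contains the proofs. For a real spectrum, $\kappa_n$ is Kemeny's constant, and the case $r=n$ is a Euclidean counterpart of [6]. The cases $r<n$ exploit the bound on the weights. For weights in $[0,1]$, taking $r=2$ and using $|\lambda_2|\le2n$ gives
$$\gamma(L)\ge\frac{|\lambda_2|^2}{Cn}. \tag{2}$$

**Theorem 3.3.** *Consider balanced Laplacians with weights in $[0,w]$, where $w=w(n)\ge1$. If $\tau_r\to0$ for some choice of $r=r(n)$, then the networks concentrate, and*
$$\mathcal E_n=O_{\mathbb P}\big(\tau_r+\delta_n+n^{-1/2}\big).$$

*Proof.* By Lemma 3.2,
$$\sup_S\|L^\#Z\|\le\|X\|\max_iW_i+\|Y\operatorname{diag}\{W_i\}\|_F.$$
The last term has second moment $\|Y\|_F^2\,\mathbb EW_1^2$, so it is $O_{\mathbb P}(\tau_r)$. The first term vanishes if $r=n$. Otherwise, since $w\ge1$,
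$$\frac{\max_iW_i}{|\lambda_r|}\le\frac n{|\lambda_r|^2}+\frac{\max_iW_i^2}{n}\le\tau_r+\frac1n\Big(\sum_iW_i^4\Big)^{1/2}=\tau_r+O_{\mathbb P}(n^{-1/2}).$$
Also $\sup_S\|\Pi Z\|^2\le\frac1n\sum_iW_i^2=O_{\mathbb P}(1)$. Finally, $\sup_S|\hat\mu-\mu|=\delta_n$, and the continuous function $\mu$ is bounded away from zero on $S$. Now apply Lemma 3.1 in the spectral norm at every $s\in S$. ∎

*Remark.* For $w=1$ and $r=\lceil\sqrt n\rceil$, we have $\tau_r\le\kappa_r+4\kappa_r^2$. It is therefore enough that $\kappa_{\lceil\sqrt n\rceil}\to0$, which allows a few eigenvalues to grow slowly.

### B. Necessary connectivity

All nodes have the same response to every input exactly when $T=\mathbf 1v^T$ for some $v$. A bounded singular-value gap keeps $T$ away from every such matrix.

**Lemma 3.4.** *Let $L$ be balanced, $s_0\in S$, and $\zeta^2=\mathbb E|g_1^{-1}(s_0)|^2$. With probability at least $3/4$, either $T(s_0)$ is undefined or*
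$$\inf_{v\in\mathbb C^n}\|T(s_0)-\mathbf 1v^T\|\ge\frac1{|f(s_0)|\gamma(L)+2\zeta}.$$

*Proof.* Take a unit vector $x\perp\mathbf 1$ with $\|Lx\|=\gamma(L)$. For every $v$,
$$x=(I-\Pi)(T-\mathbf 1v^T)(Z+fL)x.$$
Since $\mathbb E\|Zx\|^2=\zeta^2$, Markov's inequality gives $\|Zx\|\le2\zeta$ with probability at least $3/4$. Take norms. ∎

Our main construction produces a small gap together with a prescribed spectrum.

**Theorem 3.5.** *Let $2\le r\le n$ and $0<\ell_2\le\dots\le\ell_r=\dots=\ell_n$. There is a balanced Laplacian with eigenvalues $0,\ell_2,\dots,\ell_n$ and weights in $[0,8r\ell_r/n]$ such that*
$$\gamma(L)\le\frac{192}{\sum_{k=2}^r1/\ell_k}.$$

The proof, given in the appendix, connects groups of nodes in series so that their time constants $1/\ell_k$ add up. Rank-one feedback then balances the graph, and it only shifts the nonzero eigenvalues.

With $w=8r\ell_r/n$, these graphs have $\tau_r\le17\kappa_r$. Hence the gap bound of Lemma 3.2 is attained, up to a constant, for every $r$ and every choice of $\ell_2,\dots,\ell_r$. The threshold follows.

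**Theorem 3.6.** *Let $w=w(n)\ge1$ and $0<\ell=\ell(n)\le nw$. For any fixed node distribution satisfying the Assumption, the following are equivalent.*

1. *The networks concentrate for every sequence of balanced Laplacians with weights in $[0,w]$ and $|\lambda_2|\ge\ell$.*
2. *$\ell/\min\{n,\sqrt{nw}\}\to\infty$.*

*Proof.* Under (2), $\min\{\tau_2,\tau_n\}\le\min\{1/\ell+nw/\ell^2,\ n/\ell\}\to0$, and Theorem 3.3 applies.

Suppose instead that $\ell/\min\{n,\sqrt{nw}\}$ is bounded along a subsequence. There $nw/\ell\to\infty$, so $r=\min\{n,\lfloor nw/(8\ell)\rfloor\}$ is eventually at least $2$. Apply Theorem 3.5 with every $\ell_k=\ell$. The weights are at most $w$, and
$$\gamma(L)\le\frac{192\,\ell}{r-1}\le C\max\Big\{\frac\ell n,\frac{\ell^2}{nw}\Big\}, \tag{3}$$
which is bounded. By Lemma 3.4, concentration fails. For the remaining $n$, use the complete graph with weights $w$. ∎

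**Corollary 3.7.** *For balanced graphs with weights in $[0,1]$ and $p\in(0,1]$, the condition $|\lambda_2|=\Omega(n^p)$ guarantees concentration if and only if $p>1/2$.*

*Suppose further that $S$ is one point, $\ell/\sqrt n\to\infty$ and $\ell\le n^{3/4}$. Then $|\lambda_2|\ge\ell$ implies $\mathcal E_n=O_{\mathbb P}(n/\ell^2)$. For some such graphs and some $c>0$, we have $\mathbb P(\mathcal E_n\ge cn/\ell^2)\ge3/4$ for all large $n$.*

*Proof.* The first claim is Theorem 3.6 with $w=1$. The upper rate is Theorem 3.3 with $r=2$. The lower rate follows from the construction in (3) and Lemma 3.4. ∎

Taking $r=n$ in Theorems 3.3 and 3.5, and using Lemma 3.4, gives a criterion for the whole spectrum.

**Corollary 3.8.** *For each $n$, prescribe positive numbers $\ell_2,\dots,\ell_n$. The networks concentrate for every sequence of balanced Laplacians with nonnegative weights and these nonzero eigenvalues if and only if $\sum_k1/\ell_k\to0$.*

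*Remark.* Instability is not the cause of these failures. Suppose $f=1$ and $\operatorname{Re}g_i^{-1}\ge c>0$ on the closed right half-plane. Then $L+L^T\succeq0$ gives $\|T\|\le1/c$ there for all the graphs above.

### C. Signed weights and unbalanced graphs

The exponent $1/2$ depends on the weights being nonnegative. With antagonistic links, only $p=1$ survives.

**Theorem 3.9.** *Consider balanced Laplacians with weights in $[-1,1]$.*

1. *If $|\lambda_2|\ge2n/\sqrt{\log n}$ for all large $n$, the networks concentrate.*
2. *For every $n\ge4$ there is such a Laplacian with all nonzero eigenvalues equal to $n/(30\sqrt{\log n})$ and $\gamma(L)\le1$. These networks do not concentrate.*

Balance, in contrast, can be dropped when $p>1/2$. The inputs are then averaged with the weights $\pi_i$, and we require that no node dominate this average.

**Theorem 3.10.** *Let $S=\{s_0\}$ and let $W_1$ be sub-Gaussian. Consider Laplacians with weights in $[0,1]$, not necessarily balanced, such that $\|\pi\|\to0$ and $|\lambda_2|=\Omega(n^p)$ for some $p>1/2$. Then*
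$$\|T(s_0)-\bar g(s_0)\mathbf 1\pi^T\|_\infty\to0\quad\text{in probability}.$$

Both theorems are proved in the appendix.

## IV. Explicit examples

### A. Unweighted networks at the threshold

Inequality (2) is sharp even when all edges have the same weight.

**Proposition 4.1.** *Let $m\ge2$ and $t\ge1$ be integers, and put $n=4m^2t$ and $d=2mt$. There is an unweighted balanced digraph on $n$ nodes with Laplacian eigenvalues $0,d,\dots,d$ and $\gamma(L)\le48d^2/n$.*

*Proof.* Define a nonnegative integer matrix $A_0$ of order $2m$ by
$$(A_0)_{k,k+1}=2(k-1),\qquad(A_0)_{k,k+2}=2(m-k)\qquad(k\le m),$$
$$(A_0)_{kl}=2\qquad(k\ge m+1,\ l\ge m+2),$$
with all other entries zero. Let $A=A_0+\mathbf 1(e_1+e_2)^T$.

Every row and column of $A$ sums to $2m$. For the columns $3\le l\le m+1$, this reads $2(l-2)+2(m-l+2)=2m$. The matrix $A_0$ is block triangular, and its only nonzero eigenvalue is the simple eigenvalue $2m-2$, with eigenvector $\mathbf 1$. Since $A$ and $A_0$ induce the same map modulo constant vectors, $A$ has eigenvalues $2m,0,\dots,0$.

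Take the multigraph with $tA_{kl}$ arcs from $k$ to $l$, and pass to its line digraph. The nodes are the $n$ arcs, and an arc points to each arc that begins where it ends. Let $P$ and $Q$ be the $n\times2m$ indicator matrices of the heads and tails of the arcs. Then
$$Q^TP=tA,\qquad L=dI-PQ^T.$$
The matrix $PQ^T$ has entries in $\{0,1\}$, row and column sums $d$, and the same nonzero eigenvalues as $tA$. This proves the claims about balance and spectrum.

Let $\xi_k=\min\{k-1,m\}/m$. In each entry of $(2mI-A)\xi$, the edges into $1$ and $2$ contribute at most $2$ in absolute value. The other edges contribute at most $2m\cdot2/m=4$. Thus $x=P\xi$ satisfies
$$\|Lx\|_\infty=t\|P(2mI-A)\xi\|_\infty\le6t.$$
Half the entries of $x$ equal $1$, and at least a quarter are at most $1/2$. Hence $\|(I-\Pi)x\|\ge\sqrt n/8$, and $\gamma(L)\le48t=48d^2/n$. ∎

For $t=1$, all nonzero eigenvalues equal $\sqrt n$ while $\gamma(L)\le48$. Lemma 3.4 rules out concentration.

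### B. Consensus networks

The consensus example of [1] has $g_i=k_i/s$ with $k_i\in[1,5]$, so $\dot y=-\operatorname{diag}\{k_i\}Ly$. Use the graph above with $t=1$, and start from $y(0)=x$. The velocity $\dot y$ evolves under a stochastic semigroup, so $\|\dot y\|_\infty\le30$ at all times.

Until time $1/240$, half the nodes therefore stay at or above $7/8$ and a quarter stay at or below $5/8$, however large $n$ is. On an undirected graph with the same spectrum, the disagreement $y^TLy$ decays at exponential rate at least $2\sqrt n$ from the start.

Finally, any connected unweighted undirected graph has $\lambda_n\le n$, and so $\kappa_n\ge1/2$. By Theorem 3.5, it is cospectral with a balanced weighted digraph having $\gamma(L)\le384$. This includes the complete graph and the dense ring simulated in [1].

## V. Conclusion

For balanced directed networks with bounded nonnegative weights and i.i.d. nodes as assumed here, algebraic connectivity guarantees dynamics concentration exactly above the scale $\sqrt n$. Below that scale, many fast modes can act in series and create a delay that no single eigenvalue reveals. Signed weights raise the threshold to order $n/\sqrt{\log n}$.

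Two questions remain. One is whether the signed threshold has a sharp constant. The other is to find the worst case when both the entire spectrum and the weight bound are prescribed. Our bounds match when the spectrum is real and either the weights are unrestricted or the spectrum and weights are as in Theorem 3.5.

## Appendix

### Proof of Lemma 2.1

Let $t_i$ be the squared singular values of $U$. Then $\prod_it_i=1$ and $\sum_i(t_i-1)=\|U-I\|_F^2$, so
$$\sum_i(t_i-1-\log t_i)=\|U-I\|_F^2.$$
Each summand is nonnegative and at least $-1-\log t_i$. Keep only the $q$ smallest $t_i$. ∎

### Proof of Lemma 2.2

Write $M=D+\Delta$, with $D$ diagonal. The exterior power $F(z)=\bigwedge^q(I-zM)^{-1}$ is holomorphic for $|z|<4$. Its norm is the product of the $q$ largest singular values of $(I-zM)^{-1}$.

On $|z|=2$, factor $I-zM=(I-zD)U$, where $U=I-z(I-zD)^{-1}\Delta$. Here $\|(I-zD)^{-1}\|\le2$ and $\|U-I\|_F\le4\nu$. Lemma 2.1 gives
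$$\|F(z)\|\le2^qe^{q/2+8\nu^2}\le e^{8(q+\nu^2)}\qquad(|z|=2). \tag{4}$$
This step does not use $\|M\|\le1$.

Let $\theta=q/(q+\nu^2)\in(0,1]$. On $|z|=2^{-\theta}$, the bounds $\|M\|\le1$ and $1-2^{-\theta}\ge\theta/2$ give $\|F(z)\|\le(2/\theta)^q$. Apply Hadamard's three-circles theorem to $a^*F(z)b$ for unit vectors $a,b$:
$$\|F(1)\|\le(2/\theta)^{q/(1+\theta)}\,e^{8(q+\nu^2)\theta/(1+\theta)}\le(2e^8/\theta)^q.$$
Since $\sigma_q((I-M)^{-1})^q\le\|F(1)\|$, the lemma follows. ∎

### Proof of Lemma 3.1

Let $u=(Z+fL)y$ and $x=(I-\Pi)y$. Multiplying by $L^\#$ and by $\Pi$ gives
$$fx=L^\#u-L^\#Zy,\qquad\Pi u=\hat\mu\Pi y+\Pi Zx.$$
Hence $e:=y-\hat\mu^{-1}\Pi u=x-\hat\mu^{-1}\Pi Zx$ satisfies
$$\|e\|_*\le\epsilon(\|u\|_*+\|y\|_*)\le\epsilon(1+|\hat\mu|^{-1})\|u\|_*+\tfrac12\|e\|_*.$$
Taking $u=0$ shows that $Z+fL$ is injective. For general $u$, rearranging gives the bound. ∎

### Proof of Lemma 3.2

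Choose $V$ whose columns are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb C^n$, such that $V^*LV$ is upper triangular with diagonal $\lambda_2,\dots,\lambda_n$ in this order. Put $B=(V^*LV)^{-1}$, so that $L^\#=VBV^*$.

Index rows by $2,\dots,n$. Write $B=B_{\rm s}+B_{\rm f}$, where $B_{\rm s}$ keeps the rows $k\le r$. By triangularity, $B_{\rm f}$ is a trailing principal block of $B$, padded with zeros. It vanishes if $r=n$.

*Fast modes.* Suppose $r<n$. Let $\eta=|\lambda_r|/4$ and
$$R=\eta(\eta I+L)^{-1}=\eta\int_0^\infty e^{-\eta t}e^{-tL}\,dt.$$
This matrix is row stochastic. For $i\ne k$, the identity $R(\eta I+L)=\eta I$ gives
$$(\eta+L_{kk})R_{ik}=\sum_{l\ne k}R_{il}a_{lk}\le w.$$
Therefore $R_{ik}\le w/\eta$, and
$$\sum_{i<k}(R_{ik}-R_{ki})^2\le\sum_{i\ne k}R_{ik}^2\le nw/\eta. \tag{5}$$
Inequality (5) does not use balance. With balance, $R$ is doubly stochastic, so $\|R\|\le1$.

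Let $M$ be the principal block, with indices $k>r$, of the triangular matrix $V^*RV$. Its diagonal entries $\eta/(\eta+\lambda_k)$ have modulus at most $1/4$, because $\operatorname{Re}\lambda_k\ge0$. By (1) and (5), Lemma 2.2 applies with $\nu^2=nw/\eta$.

The corresponding block of $B$ is $\eta^{-1}M(I-M)^{-1}$, so
$$\sigma_q(B_{\rm f})\le\frac C\eta+\frac{Cnw}{\eta^2q}.$$
Truncate these singular values at $C/\eta$. Since $\sum_qq^{-2}<\infty$, we obtain $B_{\rm f}=X_0+Y_0$ with $\|X_0\|\le C/\eta$ and $\|Y_0\|_F\le Cnw/\eta^2$. If $r=n$, set $X_0=Y_0=0$.

*Slow modes.* The matrix $H=B+B^*=B^*V^*(L+L^T)VB$ is positive semidefinite and agrees with $B$ above the diagonal. Using $H^2\preceq\|H\|H$, we get
$$\sum_l|B_{kl}|^2\le|\lambda_k|^{-2}+\|H\|H_{kk}\le5\|B\|/|\lambda_k|.$$
Summing over $k\le r$ gives
$$\|B_{\rm s}\|_F\le\sqrt{5\kappa_r\|B\|}\le\tfrac12\|B\|+\tfrac52\kappa_r.$$
Thus $\|B\|\le5\kappa_r+2\|B_{\rm f}\|\le C\tau_r$, where we used $1/|\lambda_r|\le\kappa_r$. It follows that $\|B_{\rm s}\|_F\le C\tau_r$. Take $X=VX_0V^*$ and $Y=V(B_{\rm s}+Y_0)V^*$. ∎

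### Proof of Theorem 3.5

The construction combines three classical devices: nested averaging as in Soules [13], Brauer's rank-one shift [14], and the forward motion with resets of the winning-streak chain [15].

*Undirected blocks.* Let $0=\theta_0\le\theta_1\le\dots\le\theta_{b-1}$. Let $P_q$ be the orthogonal projection onto the zero-sum vectors supported on $\{1,\dots,b-q+1\}$. It is the Laplacian of a complete graph on that set, with weights $1/(b-q+1)$. The ranges are nested, so
$$K=\sum_{q=1}^{b-1}(\theta_q-\theta_{q-1})P_q \tag{6}$$
is an undirected Laplacian, possibly disconnected, with eigenvalues $0,\theta_1,\dots,\theta_{b-1}$. If at most $h<b$ of $\theta_1,\dots,\theta_{b-1}$ are smaller than the largest, its weights are at most $\theta_{b-1}/(b-h)$.

Put $\alpha=4/\sum_{k=2}^r\ell_k^{-1}$. We must achieve $\gamma(L)\le48\alpha$. If $\ell_2<2\alpha$, use (6) on all $n$ nodes. Then $\gamma(L)=\ell_2$, and the weights are at most $\ell_r/(n-r+2)\le r\ell_r/n$. From now on, assume $\ell_2\ge2\alpha$.

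*Groups.* Start with $n_1=n$. As long as $n_k>n/2$, set
$$\rho_k=\ell_{k+1},\qquad b_k=\lfloor\alpha n_k/\rho_k\rfloor,\qquad n_{k+1}=n_k-b_k.$$
Call $k\le r-1$ admissible if $\ell_{k+1}\le\alpha r/2$. The admissible indices form an initial segment. The other indices contribute less than $2/\alpha$ to $\sum_{k\le r-1}1/\ell_{k+1}=4/\alpha$, so the admissible ones contribute more than $2/\alpha$.

At an admissible step, $\alpha n_k/\rho_k>n/r\ge1$. Hence
$$b_k\ge\frac{\alpha n_k}{2\rho_k}>\frac{\alpha n}{4\rho_k}\ge\frac n{2r}. \tag{7}$$
Performing all admissible steps would thus remove more than $n/2$ nodes. The recursion therefore stops after some $m\ge1$ steps, all admissible. Since $b_m\le n_m/2$, we have $n/4<n_{m+1}\le n/2$.

Set $b_{m+1}=n_{m+1}$ and $\rho_{m+1}=\alpha$. Split the nodes into consecutive groups $\mathcal V_1,\dots,\mathcal V_{m+1}$ of sizes $b_k$. Let
$$p_k=\frac{b_k\rho_k}{\alpha n_k}\in[\tfrac12,1],\qquad q_{kl}=p_l\prod_{k<h<l}(1-p_h)\quad(0\le k<l\le m+1).$$
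As $p_{m+1}=1$, we have $\sum_{l>k}q_{kl}=1$ for $0\le k\le m$.

*Edges.* Add the following three sets of weights.

1. *Forward edges.* For $k<l$, join each node of $\mathcal V_k$ to each node of $\mathcal V_l$ with weight $(\rho_k-\alpha)q_{kl}/b_l$.
2. *Reset edges.* For every $l$, join every node to each node of $\mathcal V_l$ with weight $\alpha q_{0l}/b_l$.
3. *Internal edges.* Distribute $\ell_{m+2},\dots,\ell_n$ among the groups, giving $b_k-1$ values to $\mathcal V_k$ and the smallest ones to $\mathcal V_{m+1}$. On $\mathcal V_k$, place the block $K_k$ from (6) whose $\theta$'s are the assigned values minus $\rho_k$.

*Spectrum.* We have $L=L_0+\alpha(I-\mathbf 1v^T)$, where $v$ is a probability vector and $L_0$ contains the forward and internal edges. The matrix $L_0$ is block triangular with diagonal blocks $(\rho_k-\alpha)I+K_k$. Its eigenvalues are thus $0,\ell_2-\alpha,\dots,\ell_n-\alpha$. Modulo constant vectors, $L$ acts as $L_0+\alpha I$. So $L$ has the required spectrum.

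*Balance.* Internal edges are symmetric. The forward and reset weight entering $\mathcal V_l$, loops included, is $p_lJ_l$, where
$$J_1=\alpha n,\qquad J_{l+1}=(1-p_l)J_l+b_l(\rho_l-\alpha).$$
Induction gives $J_l=\alpha n_l$, so $p_lJ_l=b_l\rho_l$. Each node of $\mathcal V_l$ therefore receives weight $\rho_l$ on these edges, which is also what it sends.

*Weights.* Every weight is at most $\ell_r$, which suffices if $r>n/8$. Suppose $r\le n/8$. Then all distributed values smaller than $\ell_r$ belong to the last group. By (6) and (7), an edge entering $\mathcal V_l$ with $l\le m$ has total weight at most $\ell_r/b_l\le2r\ell_r/n$. An edge entering the last group has total weight at most $\ell_r/(b_{m+1}-r)\le8\ell_r/n$.

*Gap.* Let $x$ equal $1-n_k/n$ on $\mathcal V_k$. Internal edges contribute nothing to $Lx$, and reset edges contribute at most $\alpha$ in absolute value to each entry. At a node of $\mathcal V_k$ with $k\le m$, the forward edges contribute in absolute value
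$$(\rho_k-\alpha)\sum_{h=k}^m\frac{b_h}n\sum_{l>h}q_{kl}\le\rho_k\sum_{h=k}^m\frac\alpha{\rho_h}2^{-(h-k)}\le2\alpha.$$
Hence $\|Lx\|\le3\alpha\sqrt n$.

On the last group, $x\ge1/2$. Also $x_i\le(i-1)/n$, so $x<1/4$ on the first $\lceil n/4\rceil$ nodes. Every constant thus differs from $x$ by at least $1/8$ on at least $n/4$ nodes. This gives $\|(I-\Pi)x\|\ge\sqrt n/16$ and $\gamma(L)\le48\alpha$. ∎

### Proof of Theorem 3.9

*Part 1.* Write the Schur form of $L$ on $\mathbf 1^\perp$ as $D+\Delta=D(I+D^{-1}\Delta)$. By (1), $\|\Delta\|_F^2\le2n^2$. Lemma 2.1 with $q=1$ gives
$$\|L^\#\|\le|\lambda_2|^{-1}\exp\big(\tfrac12+n^2/|\lambda_2|^2\big)\le n^{-3/4}\sqrt{\log n}.$$
Since $\max_iW_i=O_{\mathbb P}(n^{1/4})$, Lemma 3.1 applies as in the proof of Theorem 3.3.

*Part 2.* We use a signed variant of the shift that defines de Bruijn graphs. Choose an odd $q$ such that $N=2^{q+1}\in(n/4,n]$. Label $N$ of the nodes by $\{-1,1\}^{q+1}$, and define
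$$H_{uv}=\operatorname{sign}(u_1v_2+u_2v_3+\dots+u_qv_{q+1}).$$
Let $\chi_J(u)=\prod_{k\in J}u_k$. Extend $H$ and the $\chi_J$ by zero to the remaining nodes.

Expanding the majority function on $q$ bits gives
$$H=\sum_{J\subseteq\{1,\dots,q\}}c_J\,\chi_J\chi_{J+1}^T,$$
where $J+1$ is the shifted set, $c_\emptyset=0$, and
$$c_{\{k\}}=2^{1-q}\binom{q-1}{(q-1)/2}\ge\frac1{\sqrt{2q}}.$$
The $\chi_J$ are orthogonal. Thus $H\mathbf 1=H^T\mathbf 1=0$, and $H$ either annihilates a character or sends it to a multiple of the character with all indices lowered by one. In particular, $H$ is nilpotent.

Let $\ell=n/(30\sqrt{\log n})$ and $L=\ell(I-\frac1n\mathbf 1\mathbf 1^T)-\frac12H$. This Laplacian is balanced, has weights in $[-1,1]$, and has eigenvalues $0,\ell,\dots,\ell$.

We have $H\chi_{\{1\}}=0$ and $\frac12H\chi_{\{k+1\}}=\beta\chi_{\{k\}}$, where
$$\beta=\tfrac12Nc_{\{1\}}\ge\frac n{8\sqrt{2\log_2n}}\ge2\ell.$$
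For $x=\sum_{k=1}^{q+1}(\ell/\beta)^{k-1}\chi_{\{k\}}$, the terms of $Lx$ telescope to $\ell(\ell/\beta)^q\chi_{\{q+1\}}$. Since $x\perp\mathbf 1$ and $\|x\|\ge\sqrt N$,
$$\gamma(L)\le\ell2^{-q}\le8\ell/n\le1.$$
Lemma 3.4 completes the proof. ∎

### Proof of Theorem 3.10

Let $\eta=|\lambda_2|/4$ and $R=\eta(\eta I+L)^{-1}$. Choose an orthonormal basis $V$ of $\mathbf 1^\perp$ that makes $M=V^*RV$ upper triangular. Since $R\mathbf 1=\mathbf 1$, we have $V^*R=MV^*$. The diagonal entries of $M$ are therefore $\eta/(\eta+\lambda_k)$, $k\ge2$, and have modulus at most $1/4$.

By (1) and (5), inequality (4) holds with $q=1$ and $\nu^2=n/\eta$. Cauchy's estimate gives $\|M^l\|\le2^{-l}e^{8(1+n/\eta)}$. Moreover $R^l-\Pi=(I-\Pi)VM^lV^*$, and both $R$ and $\Pi$ are stochastic. Hence
$$\|R^l-\Pi\|_\infty\le2\min\{1,\sqrt n\,\|M^l\|\}.$$
Summing the series $L^\#=\eta^{-1}\sum_{l\ge1}(R^l-\Pi)$ yields
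$$\|L^\#\|_\infty\le C\Big(\frac n{|\lambda_2|^2}+\frac{\log n}{|\lambda_2|}\Big).$$
This decays polynomially, whereas $\max_iW_i=O_{\mathbb P}(\sqrt{\log n})$. Also $\|\Pi Z\|_\infty=\sum_i\pi_iW_i=O_{\mathbb P}(1)$, and $\hat\mu$ has mean $\mu(s_0)$ and variance $O(\|\pi\|^2)$. Apply Lemma 3.1 with the norm $\|\cdot\|_\infty$. ∎
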